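# A bandwidth staircase for the worst-case gain of time-delay systems with slowly drifting uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a retarded linear system with discrete delays and delayed feed-through. Its matrices carry real structured uncertainties, its delays lie in intervals of positive length, and all constant realisations are exponentially stable. We ask whether the robust strong H-infinity norm still gives the worst-case $L^2$ gain when the uncertainties and delays drift with Lipschitz constant $\gamma\to0$. The answer depends on the input bandwidth $\Omega$ through an infinite sequence of thresholds. If $\gamma^{-d}\ll\Omega\ll\gamma^{-d-1}$, the gain converges to the larger of the robust strong H-infinity norm and the worst-case norm of the feed-through term on the free solvable group of derived length $d+1$. For $d=0$ this limit is the robust strong H-infinity norm. At every threshold the gain jumps for some system with two delays, and for one system with two delays and three inputs it jumps at infinitely many. The levels converge geometrically to a scaled small-gain bound, and in general not faster than geometrically. The same thresholds determine whether a low-pass filtered difference equation keeps a bounded gain under drift.

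## 1 Introduction

We study the uncertain system

$$
\begin{aligned}
\dot x(t)&=\sum_{k=0}^K\big(A_k(\delta)x(t-\tau_k)+B_k(\delta)w(t-\tau_k)\big),\\
z(t)&=\sum_{k=0}^K\big(C_k(\delta)x(t-\tau_k)+D_k(\delta)w(t-\tau_k)\big),
\end{aligned}\tag{1}
$$

with $m$ inputs, $p$ outputs and $\tau_0=0$. As in the work of Appeltans and Michiels [1], the real coefficient matrices depend affinely on an uncertainty $\delta$, which ranges over a product $\hat\delta$ of Frobenius norm balls. The delay vector $\vec\tau$ ranges over a box $\hat\tau=\prod_{k=1}^K[\tau_k^-,\tau_k^+]$ with $0<\tau_k^-<\tau_k^+$. This box may be arbitrarily small. We write $\mathcal P=\hat\delta\times\hat\tau$ and denote the transfer function by $T(s;\delta,\vec\tau)$. The following assumption is made throughout.

**Assumption 1.** For all $(\delta,\vec\tau)\in\mathcal P$ and $\Re s\ge0$, the matrix $sI-\sum_kA_k(\delta)e^{-s\tau_k}$ is invertible.

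The $\mathcal H_\infty$-norm of (1) can be discontinuous in the delays. The strong $\mathcal H_\infty$-norm of Gumussoy and Michiels [2] is its upper limit under vanishing constant delay perturbations.

**Property 1** ([2, Proposition 4.3 and Theorem 4.5]). *The strong $\mathcal H_\infty$-norm is the larger of $\|T(\cdot;\delta,\vec\tau)\|_{\mathcal H_\infty}$ and*

$$
\nu_0(\delta):=\max_{\vec\theta}\ \sigma_1\Big(D_0(\delta)+\sum_{k=1}^KD_k(\delta)e^{\jmath\theta_k}\Big).
$$

*It equals the $\mathcal H_\infty$-norm when the delays are rationally independent.*

Its maximum over $\mathcal P$ is the robust strong $\mathcal H_\infty$-norm of [1, Sections 1 and 5.1], which we denote by $R$. As $\hat\tau$ contains rationally independent delays,

$$
R=\sup_{(\delta,\vec\tau)\in\mathcal P}\|T(\cdot;\delta,\vec\tau)\|_{\mathcal H_\infty}\ \ge\ \max_{\delta\in\hat\delta}\nu_0(\delta).
$$

The number $R$ treats the uncertainties as constants. Physical parameters and delays drift, and one expects sufficiently slow drift to be harmless. However, the term $\nu_0$ comes from arbitrarily high frequencies, at which no fixed rate is slow. It is therefore natural to ask for which input bandwidths $R$ remains valid, and what replaces it beyond them.

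**Definition 1.** For $0<\gamma\le\frac12$, a *$\gamma$-drift* is a function $q=(\delta,\vec\tau):\mathbb R\to\mathcal P$ whose scalar components are Lipschitz with constant $\gamma$. Let $\mathcal T_q$ be the input-output operator of (1) with $\delta(t)$ and $\vec\tau(t)$ in place of $\delta$ and $\vec\tau$. Let $P_\Omega$ be the orthogonal projection of $L^2(\mathbb R)$ onto the signals with spectrum in $[-\Omega,\Omega]$, with $P_\infty=I$. The *worst-case gain* is

$$
G(\gamma,\Omega):=\sup\{\|\mathcal T_qP_\Omega\|:\ q\text{ is a }\gamma\text{-drift}\}.
$$

Lemma 4 shows that $G$ is finite for small $\gamma$. We allow complex signals, which does not change the norm of the real operator $\mathcal T_qP_\Omega$.

**Example 1.** Consider

$$
z(t)=w(t)+\begin{bmatrix}0&1\\1&0\end{bmatrix}w(t-\tau_1)+\begin{bmatrix}1&0\\0&-1\end{bmatrix}w(t-\tau_2).
$$

Here $R=\sqrt6$. As $\gamma\to0$, the gain $G(\gamma,\Omega)$ tends to $\sqrt6$ if $1\ll\Omega\ll1/\gamma$, and to $3$ if $\Omega\gg1/\gamma$. This is verified in Section 5.

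In general $1/\gamma$ is only the first threshold. We prove that for every non-integer $\beta>0$

$$
\lim_{\gamma\to0}G(\gamma,\gamma^{-\beta})=\max\Big\{R,\ \max_{\delta\in\hat\delta}\nu_{\lfloor\beta\rfloor}(\delta)\Big\},\tag{2}
$$

where $\nu_d$ is the norm of the feed-through term on the free solvable group of derived length $d+1$.

The reason is that drifting delays do not commute. Exchanging the order of two of them changes the arrival time of a pulse by $O(\gamma)$. A commutator of commutators changes it by $O(\gamma^2)$, and so on down the derived series. An input of bandwidth $\Omega$ resolves time differences of order $1/\Omega$, and so detects only a quotient of the free group.

Earlier work relates to this question in three ways. First, the theory of strong stability [3], including its recent extension to distributed delays [4], concerns time-invariant perturbations. So does the trade-off between filter cut-off frequency and delay mismatch found by Michiels, Bribiesca-Argomedo and Auriol [5].

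Second, sufficient conditions and gain bounds for time-varying delays are given in [6, 7, 8]. In particular, Bonnet and Partington [8] control varying input delays through the derivative of the input, as we do in (6) below.

Third, scaled small-gain tests are known to be exact for time-varying operator uncertainties [9], also when these vary arbitrarily slowly [10]. Those results do not cover (1), in which only finitely many real parameters vary. We are not aware of an earlier result that identifies the limiting gain as a function of the joint scaling of drift rate and bandwidth.

Section 2 introduces the levels $\nu_d$ and bounds their rate of convergence. Section 3 proves (2). Section 4 extends the result to filtered difference equations, Section 5 contains examples, and Section 6 concludes.

## 2 Asymptotic gains on free solvable groups

In this section $\delta$ is fixed and mostly omitted from the notation.

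### 2.1 Definition and basic properties

Let $F$ be the free group on $g_1,\dots,g_K$, and let $g_0$ be its identity. Its derived series is given by $F^{(0)}=F$ and $F^{(i+1)}=[F^{(i)},F^{(i)}]$. Put $\Gamma_d=F/F^{(d+1)}$. Thus $\Gamma_{-1}$ is trivial, $\Gamma_0=\mathbb Z^K$, and $\Gamma_1$ is the free metabelian group. The regular representation on $\ell^2(\Gamma_d)$ is $(\lambda_d(a)\xi)_g=\xi_{a^{-1}g}$.

**Definition 2.** The *asymptotic gain of level $d$* is

$$
\nu_d:=\Big\|\sum_{k=0}^KD_k\otimes\lambda_d(g_k)\Big\|.
$$

Furthermore, $\nu_\infty$ is the supremum of $\|\sum_kD_k\otimes U(g_k)\|$ over all unitary representations $U$ of $F$. We write $\nu_d^{\hat\delta}=\max_{\delta\in\hat\delta}\nu_d(\delta)$ for $0\le d\le\infty$.

By the Fourier transform on $\mathbb Z^K$, this agrees with the earlier definition of $\nu_0$. Solvable groups are amenable, which has the following consequence.

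**Property 2** (Hulanicki; see [11, Theorem 2.6.8]). *For every unitary representation $U$ of $\Gamma_d$ and every finite family of matrices $X_g$,*

$$
\Big\|\sum_gX_g\otimes U(g)\Big\|\le\Big\|\sum_gX_g\otimes\lambda_d(g)\Big\|.
$$

The next lemma collects standard facts on completely bounded norms [12].

**Lemma 1.** *One has $\nu_0\le\nu_1\le\dots\le\nu_\infty\le\sqrt{K+1}\,\nu_0$. All levels coincide if $K=1$ or $m=p=1$. The supremum defining $\nu_\infty$ is attained in dimension $N=\max\{m,p\}$.*

*Proof.* Monotonicity follows from Property 2. Writing $\sum_kD_k\otimes U(g_k)$ as a row of unitaries times the column of the $D_k\otimes I$ gives $\nu_\infty^2\le(K+1)\|\sum_kD_k^*D_k\|$. Averaging over $\vec\theta$ gives $\|\sum_kD_k^*D_k\|\le\nu_0^2$. If $K=1$, then $F=\Gamma_0$. If $m=p=1$, then $\nu_0=\sum_k|D_k|\ge\nu_\infty$.

Finally, $\langle(\sum_kD_k\otimes U(g_k))\xi,\zeta\rangle$ depends only on the compressions of the $U(g_k)$ from the span of the $m$ components of $\xi$ to the span of the $p$ components of $\zeta$. Hence $\nu_\infty$ is at most the maximum of $\|\sum_kD_k\otimes W_k\|$ over $N\times N$ contractions $W_k$. By convexity this maximum is attained at unitaries, and multiplication by $I\otimes W_0^*$ makes $W_0=I$. ∎

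**Remark 1.** By a theorem of Haagerup [13], $\nu_\infty$ is the least $\mu$ for which there are matrices $X_k,Y_k$ with

$$
\begin{bmatrix}X_k&D_k\\D_k^*&Y_k\end{bmatrix}\succeq0,\qquad\sum_kX_k\preceq\mu I,\qquad\sum_kY_k\preceq\mu I .
$$

It is thus a scaled small-gain bound, computable by semidefinite programming. This formula is not used in the proofs.

### 2.2 Convergence of the levels

Representations that factor through finite groups are known to be dense in the unitary dual of $F$ [14]. We need a quantitative statement for solvable quotients. The proof uses a step-by-step coupling of two random walks, an idea familiar from the theory of Markov chains and from Vershik's work on standard filtrations.

**Proposition 1.** *With $N=\max\{m,p\}$,*

$$
0\le\nu_\infty-\nu_d\le\pi\sqrt N\Big(\frac N{N+1}\Big)^{(d+1)/2}\sum_{k=1}^K\|D_k\|.
$$

*Proof.* Put $n=d+1$. Let $X$ be the probability space of tuples $(V_1,\Theta_1,\dots,V_n,\Theta_n)$ of independent Haar-distributed $N\times N$ matrices, with $V_i$ unitary and $\Theta_i$ diagonal unitary.

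Let $\mathcal G$ be the group of maps $\Psi:X\to X$ that fix all $V_i$ and replace $\Theta_i$ by $\Phi_i\Theta_i$. Here $\Phi_i$ is a diagonal unitary Borel function of $V_1,\dots,V_n,\Theta_1,\dots,\Theta_{i-1}$. These maps preserve the measure. The subgroups defined by $\Phi_1=\dots=\Phi_i=I$ form a chain of length $n$ with abelian quotients, so $\mathcal G^{(n)}$ is trivial.

Let $H=V_1\Theta_1\cdots V_n\Theta_n$. For a unitary $W$ define

$$
e(W)=\inf_{\Psi\in\mathcal G}\big(\mathbb E\|H\circ\Psi-WH\|_F^2\big)^{1/2}.
$$

Composing maps shows that $e(W_1W_2)\le e(W_1)+e(W_2)$.

Suppose first that $\|W-I\|_F\le s\le1$. Define $Z_0=W$ and, recursively,

$$
Y_i=V_i^*Z_{i-1}V_i,\qquad Z_i=\Theta_i^*\Phi_i^*Y_i\Theta_i,
$$

where $\Phi_i$ consists of the phases of the diagonal entries $y_1,\dots,y_N$ of $Y_i$ (with phase $1$ for a zero entry). These $\Phi_i$ define a map $\Psi\in\mathcal G$ with $Z_n=(H\circ\Psi)^*WH$. Hence $\|H\circ\Psi-WH\|_F=\|Z_n-I\|_F$. Since $|y_l|\le1$,

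$$
\|Z_{i-1}-I\|_F^2-\|Z_i-I\|_F^2=2\sum_l(|y_l|-\Re y_l)\ge\sum_l(\Im y_l)^2.\tag{3}
$$

In particular $\|Z_i-I\|_F\le s$ for all $i$.

Let $\Lambda=(Z_{i-1}-Z_{i-1}^*)/(2\jmath)$. Then $\Im y_l=v^*\Lambda v$, where the column $v$ of $V_i$ is a uniform unit vector independent of $Z_{i-1}$. The conditional mean of $(v^*\Lambda v)^2$ is $(\operatorname{tr}\Lambda^2+(\operatorname{tr}\Lambda)^2)/(N(N+1))$. Applying the identity $\sin^2\varphi=|e^{\jmath\varphi}-1|^2(1-|e^{\jmath\varphi}-1|^2/4)$ to the eigenvalues of $Z_{i-1}$ gives

$$
\operatorname{tr}\Lambda^2\ge(1-s^2/4)\|Z_{i-1}-I\|_F^2 .
$$

Taking expectations in (3) therefore yields

$$
e(W)\le s\Big(1-\frac{1-s^2/4}{N+1}\Big)^{n/2}.
$$

Every unitary $W$ has an $r$-th root within Frobenius distance $\pi\sqrt N/r$ of $I$. Using subadditivity and letting $r\to\infty$, we obtain

$$
e(W)\le\eta:=\pi\sqrt N\Big(\frac N{N+1}\Big)^{n/2}.
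$$

Now let $W_0=I,W_1,\dots,W_K$ attain $\nu_\infty$. Given $\eta'>\eta$, choose $\Psi_k\in\mathcal G$ with $\mathbb E\|H\circ\Psi_k-W_kH\|_F^2\le\eta'^2$. The operators $U(g_k)f=f\circ\Psi_k^{-1}$ on $L^2(X;\mathbb C^N)$ define a unitary representation of $\Gamma_d$. The isometry $Ev=H^*v$ from $\mathbb C^N$ into this space satisfies $\|U(g_k)E-EW_k\|\le\eta'$. By Property 2,

$$
\nu_d\ge\Big\|\sum_kD_k\otimes E^*U(g_k)E\Big\|\ge\nu_\infty-\eta'\sum_{k\ge1}\|D_k\|.
$$

Let $\eta'\downarrow\eta$. ∎

## 3 Relation between the worst-case gain and the asymptotic gains

Section 3.1 describes drifting systems in the limit $\gamma\to0$. Sections 3.2 and 3.3 give matching upper and lower bounds, which are combined in Section 3.4.

### 3.1 Preliminary results

Fix a $\gamma$-drift $q$. The map $t\mapsto t-\tau_k(t)$ is an increasing bi-Lipschitz homeomorphism of $\mathbb R$. Let $h_{g_k}$ be its inverse, and extend this assignment to a homomorphism $g\mapsto h_g$ on $F$. Then $S_gf=f\circ h_g^{-1}$ is a representation of $F$ on $L^2(\mathbb R)$. The operator $S_k:=S_{g_k}$ is the $k$-th drifting delay.

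The next estimate is an instance of the classical contraction of commutators near the identity; compare [15].

**Lemma 2.** *For each $g\in F^{(i)}$ there is a constant $C_g$, independent of $\gamma$ and $q$, such that almost everywhere*

$$
|h_g'(t)-1|\le C_g\gamma,\qquad|h_g(t)-t|\le C_g\gamma^i.\tag{4}
$$

*Proof.* The first bound follows from the chain rule. We prove the second by induction on $i$. For $i=0$ it holds because the delays are bounded. The elements that satisfy it for a given exponent form a subgroup, so it suffices to treat the commutator of $a,b\in F^{(i)}$.

Write $h_a=\mathrm{id}+u$ and $h_b=\mathrm{id}+v$. The functions $u$ and $v$ are $O(\gamma^i)$ and have Lipschitz constants $O(\gamma)$. Hence

$$
h_a(h_b(t))-h_b(h_a(t))=[u(t+v(t))-u(t)]-[v(t+u(t))-v(t)]=O(\gamma^{i+1}).
$$

Substituting $t=h_a^{-1}(h_b^{-1}(s))$ gives the bound for $aba^{-1}b^{-1}$. ∎

Let $\partial=d/dt$, $J_\Omega=(1+\partial/\Omega)^{-1}$ and $J=J_1$. From $\partial S_k=(1-\dot\tau_k)S_k\partial$ we get, uniformly in $\Omega$,

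$$
S_kJ_\Omega-J_\Omega S_k=-J_\Omega\,\dot\tau_k\,S_k\,(\partial/\Omega)J_\Omega=O(\gamma).\tag{5}
$$

If $f\in H^1(\mathbb R)$ and $|u(t)|\le r$, then $|f(t+u(t))-f(t)|\le\int_{-r}^r|\dot f(t+s)|\,ds$. Consequently

$$
\|f(\cdot+u(\cdot))-f\|\le2r\|\dot f\|.\tag{6}
$$

Together with (4), this gives

$$
\|(S_g-I)P_\Omega\|+\|(S_g-I)J_\Omega\|\le4C_g\,\Omega\gamma^{d+1}\qquad\text{for }g\in F^{(d+1)}.\tag{7}
$$

We pass to the limit by the C\*-algebraic localisation method of operator theory [16]. Two standard facts are used. An element of a unital C\*-algebra is invertible if it is invertible in every irreducible representation, and its norm is the supremum of its norms in those representations. We apply both entrywise to matrices over the algebra.

Fix $\gamma_n\to0$ and $\gamma_n$-drifts $q_n$. Let $\mathfrak Q$ be the C\*-algebra of bounded sequences of operators on $L^2(\mathbb R)$, modulo sequences that tend to zero in norm. The norm of a class is the upper limit of the norms. Bold letters denote classes.

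For $f\in C(\mathcal P)$, let $M_f$ be multiplication by $f(q_n(t))$. Let $\mathfrak B\subset\mathfrak Q$ be the C\*-algebra generated by $\mathbf J$, the $\mathbf M_f$ and the $\mathbf S_g$.

**Lemma 3.** *The $\mathbf S_g$ are unitary, and $\mathbf J$ and the $\mathbf M_f$ are central in $\mathfrak B$. For each irreducible representation $\varrho$ of $\mathfrak B$ there is a point $(\delta,\vec\tau)\in\mathcal P$ with $\varrho(\mathbf M_f)=f(\delta,\vec\tau)I$ for all $f$. Moreover, one of the following holds:*

1. *$\varrho(\mathbf J)=0$;*
2. *for some $\omega\in\mathbb R$, $\varrho(\mathbf J)=(1+\jmath\omega)^{-1}I$ and $\varrho(\mathbf S_k)=e^{-\jmath\omega\tau_k}I$ for all $k$.*

*Proof.* The operator $S_g$ is invertible and $S_g^*S_g$ is multiplication by $h_g'$. So $\mathbf S_g$ is unitary by (4).

Let $f$ be Lipschitz. The commutator of $M_f$ and $S_k$ is $O(\gamma_n)$ because the delays are bounded. The commutator $M_fJ-JM_f=J\,(f\circ q_n)'\,J$ is also $O(\gamma_n)$. By density, (5) and the normality of $J$, the elements $\mathbf M_f$ and $\mathbf J$ are central.

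By Schur's lemma their images under $\varrho$ are scalars. Thus $f\mapsto\varrho(\mathbf M_f)$ is evaluation at a point $(\delta,\vec\tau)$. The scalar $\varrho(\mathbf J)$ lies in the spectrum of $J$, which is $\{0\}\cup\{(1+\jmath\omega)^{-1}:\omega\in\mathbb R\}$.

Suppose that this scalar is $(1+\jmath\omega)^{-1}$, and let $V$ be the constant delay by $\tau_k$. The operator $VJ$ is a continuous function of $J$, and its class is mapped to $e^{-\jmath\omega\tau_k}(1+\jmath\omega)^{-1}I$. Take $f(\delta',\vec\tau')=\max\{0,1-|\tau_k'-\tau_k|/r\}$. Then (6) gives $\|M_f(S_k-V)J\|\le2r$. Applying $\varrho$ and letting $r\to0$ proves the last assertion. ∎

Write $\mathcal A=\sum_kA_k(\delta(t))S_k$, and define $\mathcal B,\mathcal C,\mathcal D$ in the same way. For signals in $L^2$, the state equation is equivalent to $\mathcal Ex=J\mathcal Bw$, where $\mathcal E=I-J(I+\mathcal A)$.

**Lemma 4.** *There are $\gamma_0>0$ and $C$ such that, for every $\gamma_0$-drift, $\mathcal E$ has a causal inverse of norm at most $C$. Consequently*

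$$
\mathcal T_q=\mathcal C\mathcal E^{-1}J\mathcal B+\mathcal D\tag{8}
$$

*is bounded uniformly over these drifts.*

*Proof.* For $\sigma\ge0$ put

$$
\mathcal A_\sigma=\sum_kA_k(\delta(t))e^{-\sigma\tau_k(t)}S_k,\qquad\mathcal E_\sigma=I-J\big((1-\sigma)I+\mathcal A_\sigma\big).
$$

Choose $\sigma_0$ larger than a uniform bound for all $\|\mathcal A_\sigma\|$. Then

$$
\mathcal E_{\sigma_0}=J(\partial+\sigma_0)\big(I-(\partial+\sigma_0)^{-1}\mathcal A_{\sigma_0}\big)
$$

has a causal inverse, by a Neumann series.

Take any sequences $\gamma_n\to0$, $q_n$ and $\sigma_n\to\sigma$ in $[0,\sigma_0]$. By Lemma 3, an irreducible representation maps the class of $(\mathcal E_{\sigma_n})$ either to $I$ or to

$$
(1+\jmath\omega)^{-1}\Big(sI-\sum_kA_k(\delta)e^{-s\tau_k}\Big),\qquad s=\sigma+\jmath\omega .
$$

Both are invertible by Assumption 1. Hence the class is invertible, and the operators in the sequence eventually have uniformly bounded inverses.

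Since the sequences were arbitrary, there are $\gamma_0$ and $C$ with $\|\mathcal E_\sigma^{-1}\|\le C$ for all $\gamma_0$-drifts and all $\sigma\in[0,\sigma_0]$. The path $\sigma\mapsto\mathcal E_\sigma$ is norm continuous and consists of causal operators. Finitely many Neumann series therefore carry causality of the inverse from $\sigma_0$ to $0$. ∎

### 3.2 Upper bound: what a band-limited input cannot detect

**Proposition 2.** *One has $\limsup_{\gamma\to0}G(\gamma,\infty)\le\max\{R,\nu_\infty^{\hat\delta}\}$. If $\Omega=\Omega(\gamma)$ satisfies $\Omega\gamma^{d+1}\to0$, then*

$$
\limsup_{\gamma\to0}G(\gamma,\Omega)\le\max\{R,\nu_d^{\hat\delta}\}.
$$

*Proof.* Take arbitrary $\gamma_n\to0$ and $\gamma_n$-drifts $q_n$. By (8) and the proof of Lemma 4, the class $\mathbf T$ of $(\mathcal T_{q_n})$ is a matrix over $\mathfrak B$. In the two cases of Lemma 3 we have, respectively,

$$
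\varrho(\mathbf T)=\sum_kD_k(\delta)\otimes\varrho(\mathbf S_k)\qquad\text{and}\qquad\varrho(\mathbf T)=T(\jmath\omega;\delta,\vec\tau).\tag{9}
$$

This proves the first statement.

For the second, let $\mathfrak I$ be the closed span of the elements $\mathbf Y(\mathbf S_g-1)$ with $\mathbf Y\in\mathfrak B$ and $g\in F^{(d+1)}$. It is a two-sided ideal. Indeed, $(\mathbf S_g-1)\mathbf S_a=\mathbf S_a(\mathbf S_{a^{-1}ga}-1)$, the subgroup $F^{(d+1)}$ is normal, and the other generators of $\mathfrak B$ are central.

Let $\mathbf P\in\mathfrak Q$ be the class of $(P_{\Omega(\gamma_n)})$. By (7), $\mathfrak I\mathbf P=0$. Thus $\|\mathbf T\mathbf P\|\le\|\mathbf T-\mathbf X\|$ for every matrix $\mathbf X$ over $\mathfrak I$. So $\|\mathbf T\mathbf P\|$ is at most the norm of $\mathbf T$ over $\mathfrak B/\mathfrak I$.

That norm is the supremum of $\|\varrho(\mathbf T)\|$ over the irreducible $\varrho$ that vanish on $\mathfrak I$. For such $\varrho$, the map $g\mapsto\varrho(\mathbf S_g)$ is a unitary representation of $\Gamma_d$. The result follows from (9) and Property 2. ∎

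### 3.3 Lower bound: pulse trains indexed by the group

We place any finite part of $\Gamma_d$ on the time axis in such a way that the delays act on it exactly as the generators do. Fix an interior point $\vec\tau^*$ of $\hat\tau$ with rationally independent components.

The following lemma is a scalar form of the Magnus embedding, in its description by flows on Cayley graphs [17].

**Lemma 5.** *For each $i\ge0$ there is an injective function $\alpha_i:\Gamma_i\to\mathbb R$ such that*

$$
b_{i,k}(g):=\alpha_i(g)-\alpha_i(g_k^{-1}g)
$$

*depends only on $k$ and on the image of $g$ in $\Gamma_{i-1}$. One can take $b_{0,k}=\tau_k^*$.*

*Proof.* For $i=0$, take the inner product with $\vec\tau^*$ on $\mathbb Z^K$.

For $i\ge1$, consider the Cayley graph of $\Gamma_{i-1}$ with an edge from $g_k^{-1}v$ to $v$ for each vertex $v$ and each $k\ge1$. Give its countably many edges rationally independent real weights. A word $g\in F$, read from right to left, defines a path that starts at the identity. Let $\alpha_i(g)$ be the signed sum of the weights along this path. Then $b_{i,k}(g)$ is the weight of the $k$-th edge into the image of $g$.

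By rational independence, $\alpha_i(g)=\alpha_i(g')$ if and only if the two paths define the same integer 1-chain. This means that $g'^{-1}g$ defines a loop with zero homology class. The fundamental group of the graph is $F^{(i)}$, and its first homology group is $F^{(i)}/F^{(i+1)}$. The condition is therefore $g'^{-1}g\in F^{(i+1)}$. So $\alpha_i$ descends to an injective function on $\Gamma_i$. ∎

Fix $\psi\in C_c^\infty(-1,1)$ with $\|\psi\|=1$, and put $\psi_\ell(t)=\ell^{-1/2}\psi(t/\ell)$.

**Lemma 6.** *Let $\Sigma\subset\Gamma_d$ be finite and $\Sigma'=\bigcup_{k=0}^Kg_k\Sigma$. There is $c>0$ such that, for all small $\gamma$, there are times $t_g$ and a $\gamma$-drift of the delays with $\vec\tau(t)=\vec\tau^*+O(\gamma)$ that have the following property. For $0<\ell\le c\gamma^d$, the map*

$$
\mathcal I_\ell\xi=\sum_g\xi_g\,\psi_\ell(\cdot-t_g)
$$

*is isometric on sequences supported in $\Sigma'$, and*

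$$
S_k\mathcal I_\ell\xi=\mathcal I_\ell\lambda_d(g_k)\xi\qquad\text{whenever }\xi\text{ is supported in }\Sigma.\tag{10}
$$

*Proof.* Regard $\alpha_0,\dots,\alpha_d$ as functions on $\Gamma_d$. For small $\epsilon>0$ set

$$
t_g=\sum_{i=0}^d\epsilon^i\alpha_i(g),\qquad\theta_k(g)=t_g-t_{g_k^{-1}g}=\tau_k^*+\sum_{i=1}^d\epsilon^ib_{i,k}(g).
$$

Take distinct $g,g'\in\Sigma'$, and let $i$ be the first index at which their images in $\Gamma_i$ differ. By Lemma 5, their values $\alpha_l$ agree for $l<i$ and differ for $l=i$. Their values $b_{l,k}$ agree for all $l\le i$. As $\Sigma'$ is finite, there are $c_1,C_1>0$, independent of $\epsilon$ and of the pair, such that

$$
|t_g-t_{g'}|\ge c_1\epsilon^i,\qquad|\theta_k(g)-\theta_k(g')|\le C_1\epsilon^{i+1}.\tag{11}
$$

For $g\in\Sigma'$, let $I_g$ be the closed interval with centre $t_g$ and radius $c_1\epsilon^d/4$. The distance between $I_g$ and $I_{g'}$ is at least $c_1\epsilon^i/2$.

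Define $\tau_k(t)=\theta_k(g)$ on $I_g$. Interpolate linearly between consecutive intervals, and extend by constants. By (11), $\tau_k$ is Lipschitz with constant $2C_1\epsilon/c_1$. Choose $\epsilon=c_1\gamma/(2C_1)$. This gives a $\gamma$-drift that stays within $O(\gamma)$ of $\vec\tau^*$, hence in $\hat\tau$. The radius of the intervals is $c\gamma^d$ for a constant $c>0$.

The intervals are disjoint, so $\mathcal I_\ell$ is isometric. For $g\in\Sigma$, the homeomorphism $t\mapsto t-\tau_k(t)$ maps $I_{g_kg}$ onto $I_g$ by a translation. Hence $S_k\psi_\ell(\cdot-t_g)=\psi_\ell(\cdot-t_{g_kg})$, which is (10). ∎

**Proposition 3.** *If $\Omega=\Omega(\gamma)$ satisfies $\Omega\gamma^d\to\infty$, then*

$$
\liminf_{\gamma\to0}G(\gamma,\Omega)\ge\max\{R,\nu_d^{\hat\delta}\}.
$$

*Proof.* Since $G$ is monotone in $\Omega$, we may assume that $\Omega$ is finite. We have $\Omega\to\infty$, so constant drifts give the bound $R$.

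Next fix $\delta\in\hat\delta$ and a unit vector $\xi\in\ell^2(\Gamma_d;\mathbb C^m)$ with finite support $\Sigma$. Keep $\delta$ constant, take the delays from Lemma 6, and put

$$
\ell=(c\gamma^d/\Omega)^{1/2},\qquad w=\mathcal I_\ell\xi .
$$

Then $\ell\to0$, $\Omega\ell\to\infty$, and $\ell\le c\gamma^d$ for small $\gamma$. By (10),

$$
\|\mathcal Dw\|=\Big\|\Big(\sum_kD_k(\delta)\otimes\lambda_d(g_k)\Big)\xi\Big\|.\tag{12}
$$

Also by (10), $\mathcal Bw$ is a sum of a fixed number of translates of $\psi_\ell$ with fixed coefficients. Young's inequality gives $\|J\psi_\ell\|\le\|\psi_\ell\|_{L^1}=O(\sqrt\ell)$. Lemma 4 therefore shows that $\|\mathcal T_qw-\mathcal Dw\|\to0$.

Finally, $\Omega\ell\to\infty$ implies $\|w-P_\Omega w\|\to0$. As $\mathcal T_q$ is uniformly bounded, $\|\mathcal T_qP_\Omega w\|$ converges to the right-hand side of (12). Take the supremum over $\xi$ and $\delta$. ∎

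### 3.4 Main theoretical result

**Theorem 1.** *Let system (1) satisfy Assumption 1, with delay intervals of positive length, and let $\Omega=\Omega(\gamma)\in(0,\infty]$.*

*(a) If $\Omega\gamma^d\to\infty$ and $\Omega\gamma^{d+1}\to0$ as $\gamma\to0$, for an integer $d\ge0$, then*

$$
\lim_{\gamma\to0}G(\gamma,\Omega)=\max\{R,\nu_d^{\hat\delta}\}.
$$

*For $d=0$ this limit is the robust strong $\mathcal H_\infty$-norm $R$.*

*(b) If $\Omega\gamma^d\to\infty$ for every $d$, then the limit is $\max\{R,\nu_\infty^{\hat\delta}\}$.*

*Proof.* Part (a) follows from Propositions 2 and 3 and from $\nu_0^{\hat\delta}\le R$. Part (b) follows from the same propositions, since $\nu_d^{\hat\delta}\to\nu_\infty^{\hat\delta}$ by Proposition 1. ∎

**Remark 2.** The lower bound keeps $\delta$ constant, so drift of the coefficient uncertainties adds nothing to the limit. The delays need only move by $O(\gamma)$, and the levels do not depend on $\hat\tau$. Shrinking the delay intervals therefore does not remove the steps. By Lemma 1, the limit equals $R$ in all these regimes if $K=1$ or $m=p=1$, and it never exceeds $\sqrt{K+1}\,R$.

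## 4 Generalisation to filtered difference equations

The bandwidth may also be imposed by a filter inside a feedback loop, which is a common remedy against fragility [5]. Consider

$$
\Omega^{-1}\dot x(t)+x(t)=\sum_{k=1}^KA_kx(t-\tau_k(t))+w(t),\tag{13}
$$

with constant square matrices $A_k$ and $0<\Omega<\infty$. Let $G_f(\gamma,\Omega)\in[0,\infty]$ be the supremum, over all $\gamma$-drifts in $\hat\tau$, of the $L^2$ gain from $w$ to $x$ with zero past. With $\rho$ the spectral radius, define

$$
\rho_d:=\rho\Big(\sum_{k=1}^KA_k\otimes\lambda_d(g_k)\Big).
$$

In particular $\rho_0=\max_{\vec\theta}\rho(\sum_kA_ke^{\jmath\theta_k})$, so $\rho_0<1$ is the classical criterion for strong stability [3].

**Theorem 2.** *Suppose that $\Omega\gamma^d\to\infty$ and $\Omega\gamma^{d+1}\to0$ as $\gamma\to0$. If $\rho_d<1$, then $G_f(\gamma,\Omega)$ remains bounded as $\gamma\to0$. If $\rho_d\ge1$, then $G_f(\gamma,\Omega)\to\infty$.*

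*Proof.* Let $\rho_d<1$. For $r\in[0,1]$ put $\mathcal F_r=I-rJ_\Omega\sum_kA_kS_k$, so that (13) reads $\mathcal F_1x=J_\Omega w$.

Take sequences $\gamma_n\to0$, $q_n$ and $r_n\to r$. Consider the C\*-algebra generated by the $\mathbf S_g$ and the class $\mathbf J'$ of $(J_{\Omega(\gamma_n)})$. By (5), $\mathbf J'$ is central. An irreducible representation $\varrho$ thus maps it to a scalar $\kappa$ with $|\kappa|\le1$.

If $\kappa=0$, the class of $(\mathcal F_{r_n})$ is mapped to $I$. Otherwise (7) shows that $g\mapsto\varrho(\mathbf S_g)$ factors through $\Gamma_d$. Property 2, applied to powers, then gives $\rho(\sum_kA_k\otimes\varrho(\mathbf S_k))\le\rho_d<1$. In both cases the image is invertible.

As in Lemma 4, the inverses $\mathcal F_r^{-1}$ are uniformly bounded for small $\gamma$. They are causal by continuation from $\mathcal F_0=I$. This proves the first claim.

Now let $\rho_d\ge1$, and put

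$$
L_\sigma=\sum_kA_ke^{-\sigma\tau_k^*}\otimes\lambda_d(g_k),\qquad\sigma\ge0 .
$$

For $|\zeta|=1$, conjugation by the multiplier $\zeta^{\deg g}$ turns $L_\sigma$ into $\zeta L_\sigma$. Here $\deg g$ is the sum of the exponents of $g$. So the spectrum of $L_\sigma$ is rotation invariant.

Suppose that $I-L_\sigma$ were invertible for all $\sigma\ge0$. The spectrum of $L_\sigma$ would then avoid the unit circle. The Riesz projection onto its exterior part would be continuous in $\sigma$ and zero for large $\sigma$, hence zero at $\sigma=0$. This contradicts $\rho_d\ge1$.

There is thus a largest $\sigma\ge0$ for which $I-L_\sigma$ is not invertible. This operator is a limit of invertible operators, so it is not bounded below. Given $\eta>0$, choose a finitely supported unit vector $\xi$ with $\|(I-L_\sigma)\xi\|<\eta$.

Apply Lemma 6 with $\ell=c\gamma^d$. Put $x=e^{\sigma t}\mathcal I_\ell\xi$ and define $w$ by (13). Both signals have compact support, $\|e^{-\sigma t}x\|=1$, and (10) gives

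$$
e^{-\sigma t}w=\mathcal I_\ell(I-L_\sigma)\xi+O\big(\gamma+(\Omega\ell)^{-1}\big)\quad\text{in }L^2 .
$$

If $G_f$ is finite, causality gives $\int_{-\infty}^s|x|^2\le G_f^2\int_{-\infty}^s|w|^2$ for all $s$. It follows that $\|e^{-\sigma t}x\|\le G_f\|e^{-\sigma t}w\|$. For $\sigma>0$ this is seen by integrating against $2\sigma e^{-2\sigma s}\,ds$. Hence $\liminf G_f\ge1/\eta$, and $\eta$ is arbitrary. ∎

## 5 Examples

Examples 1 to 4 are pure feed-through systems $z(t)=\sum_kD_kw(t-\tau_k)$. For these $R=\nu_0$, so the limits in Theorem 1 are the levels themselves. We take $D_0=I$ and real orthogonal $D_1,\dots,D_K$, and let $D$ be the representation of $F$ with $D(g_k)=D_k$.

**Lemma 7.** *One has $\nu_\infty=K+1$. If $D$ is trivial on $F^{(d+1)}$, then $\nu_d=K+1$. If there are words $u_1,\dots,u_r\in F^{(d+1)}$ of length at most $L$ with $\sum_iD(u_i)=0$, then*

$$
\nu_d^2\le(K+1)^2-L^{-2}.
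$$

*Proof.* The vectorised identity matrix is fixed by every $D_k\otimes D_k$. Together with Property 2 and the triangle inequality, this proves the first two claims.

For the third, let $\Pi=D\otimes\lambda_d$ and let $\xi$ be a unit vector. Then

$$
s^2:=(K+1)^2-\Big\|\sum_k\Pi(g_k)\xi\Big\|^2=\sum_{k<l}\|\Pi(g_k)\xi-\Pi(g_l)\xi\|^2 .
$$

So each generator moves $\xi$ by at most $s$, and $\|\Pi(u_i)\xi-\xi\|\le Ls$. The operators $\Pi(u_i)=D(u_i)\otimes I$ sum to zero. Averaging over $i$ gives $1\le Ls$. ∎

**Example 1 (continued).** For $|a|=|b|=1$, the matrix $I+aD_1+bD_2$ has Frobenius norm $\sqrt6$ and determinant $1-a^2-b^2$. The determinant vanishes when $a^2=\overline{b^2}=e^{\jmath\pi/3}$, so $\nu_0=\sqrt6$. The matrices $D_1$ and $D_2$ anticommute and generate a metabelian group. Hence $\nu_1=\nu_\infty=3$.

**Example 2 (a large first step).** This construction is standard in operator space theory [12]. Let $E_0,\dots,E_K$ be anticommuting real symmetric orthogonal matrices, and put $D_k=E_0E_k$. For unimodular $\zeta_k$, the matrix $Y=\sum_k\zeta_kE_k$ satisfies $Y^*Y+YY^*=2(K+1)I$. Thus $\nu_0\le\sqrt{2(K+1)}$. The $D_k$ commute up to sign, so $\nu_1=K+1$. The ratio $\nu_1/\nu_0$ is therefore within a factor $\sqrt2$ of the bound in Lemma 1.

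**Example 3 (every threshold occurs).** Let $K=2$ and $d\ge1$. The subgroup $\Gamma_d^{(d)}$ is non-trivial, and $\Gamma_d$ is residually finite [18]. So $\Gamma_d$ has a finite quotient $Q$ with $Q^{(d)}\ne\{1\}$.

Let $D$ be the real regular representation of $Q$, restricted to the orthogonal complement of the vectors fixed by $Q^{(d)}$. This subspace is non-zero, and it is invariant because $Q^{(d)}$ is normal. On it, the elements of $Q^{(d)}$ sum to zero, and each of them is the image of a word in $F^{(d)}$. Lemma 7 gives

$$
\nu_{d-1}<\nu_d=3 .
$$

The limiting gain of this system with two delays jumps at $\Omega\approx\gamma^{-d}$.

**Example 4 (infinitely many steps).** Let $K=2$ and $m=p=3$. Let $D_1$ and $D_2$ be rotations through $2\pi/5$ about two different vertex axes of an icosahedron. They generate its rotation group $Q$, which is the alternating group on five letters. This group acts irreducibly, so its 60 matrices sum to zero.

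Each element of $Q$ is the image of a word of length at most 59, and each is a commutator in $Q$. By induction, each is the image of a word in $F^{(i)}$ of length at most $59\cdot4^i$. Lemma 7 and Proposition 1 now give

$$
\frac{16^{-(d+1)}}{6\cdot59^2}\ \le\ 3-\nu_d\ \le\ 2\pi\sqrt3\,\Big(\frac34\Big)^{(d+1)/2}.
$$

The staircase of this system therefore has infinitely many steps, and geometric convergence of the levels is the best possible type of estimate. No bandwidth that is polynomial in $1/\gamma$ reaches the unrestricted limiting gain $3$. The exponent needed to come within $\eta$ of it is of exact order $\log(1/\eta)$.

**Example 5 (choosing a filter).** In (13) take $A_k=0.6\,D_k$, with $D_1,D_2$ from Example 1. Since $(aD_1+bD_2)^2=(a^2+b^2)I$, we have $\rho_0=0.6\sqrt2<1$. The unfiltered equation is thus strongly stable. On the other hand,

$$
\rho_1\ge0.6\,\rho(D_1\otimes D_1+D_2\otimes D_2)=1.2 .
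$$

By Theorem 2, the worst-case gain stays bounded for cut-off frequencies $1\ll\Omega\ll1/\gamma$, and diverges for $1/\gamma\ll\Omega\ll1/\gamma^2$.

## 6 Conclusion

For the retarded systems considered here, the robust strong $\mathcal H_\infty$-norm is the limiting worst-case gain under slow drift as long as the bandwidth is large but small compared with $1/\gamma$. Beyond that scale it is the lowest level of a staircase, whose steps lie at integer powers of $1/\gamma$ and whose levels are determined by the derived series of the free group. The same steps govern filtered difference equations.

Two questions remain open. When $\Omega\gamma^d$ tends to a positive constant, with $d\ge1$, Propositions 2 and 3 only place the limit points of the gain between two adjacent levels, and we have not determined the transition. In addition, only the first derivative of the drift was constrained. Bounds on higher derivatives may move the thresholds.
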